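# Monotone Contracts and Participation Constraints in Discontinuous Adverse Selection Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martimort and Stole (2022) characterize optimal screening with type-dependent outside options and an upper semi-continuous surplus, after dropping the requirement that the allocation be monotone. This paper restores that requirement for deterministic contracts with a bounded scalar allocation, quasi-linear utility and single crossing. When the outside option is a rival's menu, the participation multiplier can be attached to allocations instead of types. The resulting conditions are always sufficient. I identify exactly the surplus functions for which they are necessary against every menu, both with and without ironing. With a continuous density and a continuous gross benefit, they are necessary for every menu and every type-independent, lower semi-continuous cost if and only if two standard virtual surpluses have increasing differences. In a digital-goods example, they deliver an optimal contract that no multiplier on types supports.

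KEYWORDS. Non-smooth optimization, monotonicity constraints, ironing, type-dependent participation constraints, principal-agent models.

## 1. INTRODUCTION

A seller who screens her customers must leave each of them what he could obtain elsewhere, and that amount usually depends on his type. Following Lewis and Sappington (1989) and Maggi and Rodríguez-Clare (1995), Jullien (2000) showed how to summarize these constraints by a probability measure over types. Martimort and Stole (2022), henceforth MS, extended this multiplier rule to surplus functions that are merely upper semi-continuous, so that fixed costs and indivisibilities can be accommodated.

The MS theorem concerns a relaxed program. Incentive compatibility also requires a monotone allocation, and MS leave open how to impose this in a non-smooth model (their footnote 9; numbered references to MS follow the manuscript version). The omission matters even for uniformly distributed types. Suppose a rival offers quantities that the seller finds costly to match. The relaxed program imitates them by alternating rapidly between lower and higher quantities, which no incentive-compatible contract can do.

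Existing ironing methods impose curvature that such models typically lack. Myerson (1981) treats linear objectives and Toikka (2011) concave ones. Dworczak and Muir (2024) and Augias and Uhe (2025) allow type-dependent outside options in linear problems. Tokarski (2026) assumes quasi-concavity. Augias (2026), whose weights on types can be read as participation multipliers, requires differentiability and a condition lying between concavity and quasi-concavity.

This paper gives a multiplier rule for the program with the monotonicity constraint. As in MS, utility is quasi-linear and all types participate. I consider deterministic contracts with a bounded scalar allocation and single crossing. The main result assumes that the outside option is a menu open to all types, and it places the multiplier on the *allocations* in that menu. There are three findings.

First, the rule is sufficient for every upper semi-continuous surplus. I give exact conditions under which it is necessary for all menus, one for its pointwise form and one for its ironed form. Second, when the density and gross benefit are continuous, a familiar regularity condition makes the pointwise rule necessary for every type-independent, lower semi-continuous cost. No weaker condition does so. Third, for menus the new rule certifies every contract that a multiplier on types certifies, with or without ironing, and the converse fails.

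Several ideas are borrowed. Working along the allocation axis goes back to Goldman, Leland and Sibley (1984) and was developed by Nöldeke and Samuelson (2007). Treating an outside option as a ceiling on prices is familiar from work on optional tariffs (Wilson, 1993; Armstrong, Cowan and Vickers, 1995). With linear utility, the multiplier generates a convex function resembling the price function of Dworczak and Martini (2019). Obtaining saddle points from contractible best responses is due to Debreu (1952), and contracting sets of monotone functions by lattice operations is due to Reny (2011). Chandrasekaran, Duff, Rodriguez and Shu (2025) also link connectedness of Lagrangian maximizers to hidden convexity. What I add is the use of these ideas for discontinuous screening problems, together with the exact domain of the resulting rule.

Section 2 states the results. Section 3 solves two pricing problems, including the digital-goods model of MS, whose proposed solution it corrects. The proofs are in the Appendices.

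## 2. THE THEOREM

Types lie in $\Theta=[\underline\theta,\bar\theta]$ and allocations in $X=[\underline x,\bar x]$, both nondegenerate intervals. Types have a positive, bounded density $f$ with distribution function $F$. The agent's utility is $w(\theta,x)$ less his payment. The function $w$ is continuous, and $g=\partial w/\partial\theta$ is continuous and strictly increasing in $x$.

The density-weighted surplus $s:\Theta\times X\to\mathbb R\cup\{-\infty\}$ satisfies the hypotheses of MS. It is Lebesgue $\times$ Borel measurable, bounded above, and upper semi-continuous in $x$. The value $-\infty$ marks infeasible allocations. Let $\mathcal Q$ be the set of non-decreasing functions $q:\Theta\to X$, identified when they agree almost everywhere. I assume that $\int s(\theta,q(\theta))\,d\theta>-\infty$ for some $q\in\mathcal Q$.

A *contract* is a pair $(U,q)$ such that

$$q\in\mathcal Q\quad\text{and}\quad U(\theta)=U(\bar\theta)-\int_\theta^{\bar\theta}g(t,q(t))\,dt. \tag{2.1}$$

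These are exactly the rents and allocations of deterministic incentive-compatible mechanisms (Rochet, 1987; Milgrom and Segal, 2002). Given a reservation utility $\hat U$, a contract is *admissible* if

$$U(\theta)\ge\hat U(\theta)\quad\text{for all }\theta\in\Theta. \tag{2.2}$$

The program of interest is

$$(\mathcal P^m):\quad\text{Maximize } J(U,q)=\int_\Theta\big(s(\theta,q(\theta))-U(\theta)f(\theta)\big)\,d\theta\quad\text{subject to (2.1) and (2.2).}$$

Allowing every measurable $q$ gives the relaxed program of MS.

A *menu* is a lower semi-continuous function $P:X\to\mathbb R\cup\{+\infty\}$ that is finite somewhere. It generates the reservation utility

$$\hat U(\theta)=\max_{z\in X}\;w(\theta,z)-P(z). \tag{2.3}$$

This is in the spirit of Jullien's homogeneity assumption, but the menu may contain allocations that the principal cannot supply. For any contract, let

$$T_U(z)=\max_{\theta\in\Theta}\;w(\theta,z)-U(\theta).$$

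This is the highest price at which some type would give up his contract for $z$. Under (2.3), the constraint (2.2) is equivalent to $T_U\le P$.

**Heuristic Approach.** An example shows why the multiplier has to move. Let $\Theta=X=[0,1]$, $f=1$, $w=\theta x$ and $P(z)=z^2/2$, so that $\hat U(\theta)=\theta^2/2$. The principal can supply only $x\in\{0,1\}$, at no cost. If she serves the types above $t$, participation requires $U(0)\ge t^2/2$, and her best profit is $t(1-t)-t^2/2$. Hence $t=1/3$, and participation binds for that type alone.

A multiplier on types must then be a unit mass at $1/3$. The virtual value of serving type $\theta$ becomes $2\theta-\mathbf 1_{\theta>1/3}$, which is positive just below $1/3$ and negative just above. The optimal threshold is a strict local *minimum* of this Lagrangean, so ironing cannot rescue it.

Now consider prices. The optimal contract has $T_U(z)=z/3-1/18$, which touches $P$ at $z=1/3$. A unit multiplier on the single constraint $T_U(1/3)\le P(1/3)$ yields the virtual surplus $2\theta x-(x-1/3)^+$. Maximizing it over $\{0,1\}$ gives exactly the optimal allocation.

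**Main Result.** For a Borel probability measure $\mu$ on $X$, define

$$L_\mu(\theta,x)=s(\theta,x)+F(\theta)g(\theta,x)-\int_X\big[g(\theta,x)-g(\theta,z)\big]^+\mu(dz). \tag{2.4}$$

Let $\mathcal Q(\mu)$ be the set of maximizers of $\int L_\mu(\theta,q(\theta))\,d\theta$ over $\mathcal Q$. For an admissible contract $(\bar U,\bar q)$, consider the conditions

$$T_{\bar U}(z)=P(z)\quad\text{for }\mu\text{-a.e. }z, \tag{2.5}$$

$$\bar q\in\mathcal Q(\mu), \tag{2.6}$$

$$\bar q(\theta)\in\arg\max_{x\in X}L_\mu(\theta,x)\quad\text{for a.e. }\theta. \tag{2.7}$$

Say that $\mu$ *supports* the contract if (2.5) and (2.6) hold. Say that it *supports it pointwise* if (2.5) and the stronger condition (2.7) hold. Condition (2.6) is an ironing problem with no participation constraint, while (2.7) needs no ironing at all.

A subset of $\mathcal Q$ has a *gap* if it contains distinct elements $q_1\le q_2$ and no third element between them. The following two properties depend on $(w,f,s)$ but not on the outside option.

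**(G)** For every $\mu$ with full support, $\mathcal Q(\mu)$ has no gap.

**(M)** For every $\mu$, some $q\in\mathcal Q$ maximizes $L_\mu(\theta,\cdot)$ at almost every $\theta$.

**Theorem 1.** *Let $(w,f,s)$ satisfy the assumptions above.*

*(a) For every menu, $(\mathcal P^m)$ has a solution. An admissible contract that is supported by some $\mu$ is a solution. That $\mu$ then supports every solution, and does so pointwise if it supports one solution pointwise.*

*(b) Property (G) holds if and only if, for every menu, the solutions of $(\mathcal P^m)$ are exactly the admissible contracts supported by some $\mu$.*

*(c) Property (M) holds if and only if, for every menu, the solutions of $(\mathcal P^m)$ are exactly the admissible contracts supported pointwise by some $\mu$.*

The measure $\mu(dz)$ is the shadow cost of having to match the rival's price for $z$. When $w=\theta x$, the last term of (2.4) is $\int_{\underline x}^x\gamma(y)\,dy$, where $\gamma$ is the distribution function of $\mu$. The adjoint function of MS thus reappears as a function of the allocation.

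The next result shows that (G) covers the usual ways of solving a monotone program.

**Proposition 1.** *The set $\mathcal Q(\mu)$ has no gap in each of the following cases.*

*(i) Some $q\in\mathcal Q$ maximizes $L_\mu(\theta,\cdot)$ at almost every $\theta$.*

*(ii) $L_\mu$ is concave in $x$. This holds for all $\mu$ if $s+Fg$ and $s+(F-1)g$ are concave in $x$.*

*(iii) $L_\mu(\theta,x)=\ell_0(\theta)+\int_{\underline x}^x\ell(\theta,y)\,dy$ with $\ell_0$ and $\ell$ bounded and measurable, and some non-decreasing function $t(x)$ maximizes $t\mapsto\int_t^{\bar\theta}\ell(\theta,x)\,d\theta$ at almost every $x$.*

The interval dominance condition of Augias (2026) implies case (iii), by his Lemma 1.

For discontinuous costs, the theorem reduces to a test on primitives. Suppose that

$$s(\theta,x)=f(\theta)\big(S(\theta,x)-C(x)\big),\qquad S\text{ and }f\text{ continuous}. \tag{2.8}$$

A *cost function* is any lower semi-continuous $C:X\to\mathbb R\cup\{+\infty\}$ that is finite somewhere. Define

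$$\sigma_j(\theta,x)=S(\theta,x)+\frac{F(\theta)-j}{f(\theta)}\,g(\theta,x),\qquad j=0,1.$$

These are the gross virtual surpluses when participation binds only at the top and only at the bottom, respectively. A function $\sigma$ has *increasing differences* if $\sigma(\theta,x')-\sigma(\theta,x)$ is non-decreasing in $\theta$ whenever $x<x'$.

**Proposition 2.** *Under (2.8), the following are equivalent.*

*(i) Both $\sigma_0$ and $\sigma_1$ have increasing differences.*

*(ii) For every cost function and every menu, each solution is supported pointwise by some $\mu$.*

*(iii) For every cost function and every menu, each solution is supported by some $\mu$.*

When $S=w=\theta x$, statement (i) says that $\theta+F/f$ and $\theta-(1-F)/f$ are non-decreasing. Under this textbook assumption, pointwise maximization and complementary slackness characterize the optimum against any menu, whatever fixed costs or indivisibilities the technology involves.

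**Multipliers on Types.** The same proof determines how far the MS multiplier itself extends. For a probability measure $\nu$ on $\Theta$, let

$$L^\Theta_\nu(\theta,x)=s(\theta,x)+\big(F(\theta)-\nu([\underline\theta,\theta))\big)g(\theta,x).$$

Define support, (G) and (M) as before, using $L^\Theta_\nu$ in place of $L_\mu$. In place of (2.5), require $\bar U=\hat U$ at $\nu$-almost every type. For absolutely continuous $\hat U$, pointwise support by $\nu$ is the condition in Theorem 1 of MS, written in the variables $u=U-\hat U$ and $v=g(\theta,x)-\hat U'(\theta)$.

**Theorem 2.** *Theorem 1 and Proposition 1 hold for multipliers on types, with "every menu" replaced by "every upper semi-continuous $\hat U:\Theta\to\mathbb R$".*

In the concave case this is ordinary convex duality, in line with Jullien (2000). For menus, the two kinds of multiplier can be ranked.

**Proposition 3.** *Let $\hat U$ be generated by a menu. If an admissible contract is supported by a measure on types, then it is supported by a measure on allocations. The same is true of pointwise support.*

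For menus, therefore, every incentive-compatible contract certified by the MS theorem satisfies (2.5) and (2.7), whether or not (M) holds. The example above shows that the converse fails.

**Necessity without Menus or Regularity.** For general reservation utilities and irregular distributions, a necessary condition survives.

**Proposition 4.** *Assume (2.8), and let $\lambda\ge0$ be such that $\sigma_0+\lambda w$ and $\sigma_1+\lambda w$ have increasing differences. Let $\hat U:\Theta\to\mathbb R$ be upper semi-continuous and let $(\bar U,\bar q)$ solve $(\mathcal P^m)$. Then there is a probability measure $\mu$, concentrated on*

$$\{z:\ \bar U(\theta)=\hat U(\theta)=w(\theta,z)-T_{\bar U}(z)\text{ for some }\theta\},$$

*such that*

$$\bar q(\theta)\in\arg\max_{x\in X}\;L_\mu(\theta,x)+\lambda f(\theta)\big(w(\theta,x)-T_{\bar U}(x)\big)\quad\text{for a.e. }\theta.$$

By compactness, a suitable $\lambda$ exists whenever $S$ and $g$ are $C^2$, $f$ is $C^1$, and $\partial g/\partial x>0$. The cost function remains arbitrary. I do not claim that this condition is sufficient.

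## 3. APPLICATIONS

Both applications use the demand model in Section 3.1 of MS. I index a consumer by the quantity $\theta$ that he would buy from a competitive fringe, and $\theta$ is uniform on $[\underline\theta,\underline\theta+1]$ with $\underline\theta>0$. The fringe supplies $z$ free of charge, which yields $\theta z-z^2/2$. The dominant firm's good yields $(\theta+\Delta)x-x^2/2$, where $\Delta\in(0,1)$ is its quality advantage. Purchases are exclusive, and $X=[0,\bar x]$ with $\bar x$ large enough not to bind.

Absorbing type-independent terms into the payment gives

$$w=\theta x,\qquad P(z)=\frac{z^2}{2},\qquad \hat U(\theta)=\frac{\theta^2}{2},\qquad s=(\theta+\Delta)x-\frac{x^2}{2}-C(x).$$

Proposition 2(i) holds. Write $\theta^*=\underline\theta+1-\Delta$.

### 3.1 A Digital Firm with a Capacity Cost

Let $C(x)=k\mathbf 1_{x>1}$ with $k>0$, and put

$$h=(2-\sqrt2)\sqrt k,\qquad a=1-\sqrt2\,h.$$

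**Proposition 5.** *Suppose that $\underline\theta<a$ and $1+h<\theta^*$. The unique solution of $(\mathcal P^m)$ has $\bar U(\underline\theta)=\hat U(\underline\theta)$ and*

$$\bar q(\theta)=\begin{cases}\theta&\text{if }\theta\in[\underline\theta,a],\\ \min\{2\theta-a,\,1\}&\text{if }\theta\in(a,1+h],\\ \theta&\text{if }\theta\in(1+h,\theta^*],\\ 2\theta-\theta^*&\text{if }\theta>\theta^*.\end{cases} \tag{3.1}$$

*Participation binds exactly on $[\underline\theta,a]\cup[1+h,\theta^*]$. No measure on types supports this contract, even with ironing.*

The firm discounts the quantity $x=1$ to keep types up to $1+h$ within its base capacity. Types somewhat below $1$ share in the discount and consume more than they would from the fringe.

Proposition 3 of MS proposes an allocation of the same shape, with $h$ replaced by $h/\sqrt2$. That allocation is not optimal. Relative to the contract with no bunching at $x=1$, it gains $\frac56(\sqrt2-1)k^{3/2}\approx0.345\,k^{3/2}$, whereas (3.1) gains $\frac23(2-\sqrt2)k^{3/2}\approx0.391\,k^{3/2}$. Their verification requires all quantities above the jump to be at least $1+\sqrt{2k}$, which their threshold violates.

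Their Theorem 1 is unaffected. Together with Proposition 5, it implies that the relaxed program has no incentive-compatible solution in this model.

### 3.2 Selling in Lots

Now let the firm sell only integer multiples of a lot size $\rho>0$, at zero cost. Let $[x]$ be the multiple of $\rho$ nearest to $x$, with ties rounded up, and let $m_n=(n+\frac12)\rho$.

**Proposition 6.** *Suppose that $\Delta\ge\rho/2$, $\underline\theta=m_j$ and $\theta^*=N\rho$ for integers $j<N$. The unique solution has $\bar U(\underline\theta)=\hat U(\underline\theta)$ and*

$$\bar q(\theta)=\big[\max\{\theta,\,2\theta-\theta^*\}\big].$$

*It is supported pointwise by a measure concentrated on $\{m_j,\dots,m_{N-1}\}$.*

Here the entire shadow cost of competition falls on quantities that the firm never sells.

## APPENDIX A: FIXED POINTS AND LATTICES

The proofs use three standard facts.

**Fixed points.** *Let $K$ be a nonempty compact convex subset of a normed space. A correspondence from $K$ to itself with closed graph and nonempty contractible values has a fixed point.* This is a case of Eilenberg and Montgomery (1946), because $K$ is an absolute retract (Dugundji, 1951) and contractible compact sets are acyclic.

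**Measurable maximizers.** *If $L:\Theta\times X\to\mathbb R\cup\{-\infty\}$ is Lebesgue $\times$ Borel measurable and upper semi-continuous in $x$, then some measurable function $y(\theta)$ maximizes $L(\theta,\cdot)$ for every $\theta$.* See Rockafellar and Wets (1998, 14.34 and 14.37).

**Closed graphs.** *Let $\phi$ be upper semi-continuous on a compact metric space, with values in $\mathbb R\cup\{-\infty\}$, and let $\psi$ be real-valued and jointly continuous. Then $p\mapsto\arg\max_y\{\phi(y)+\psi(y,p)\}$ has nonempty values and a closed graph.* The second claim follows by taking upper limits in $\phi(y_n)+\psi(y_n,p_n)\ge\phi(y')+\psi(y',p_n)$.

Give $\mathcal Q$ the $L^1$ metric. It is convex, and it is compact by Helly's theorem. Its order is closed, and the pointwise maximum $\vee$ and minimum $\wedge$ are continuous.

**Lemma A.1.** *A nonempty compact set $\mathcal K\subseteq\mathcal Q$ that is closed under $\vee$ and $\wedge$ and has no gap is contractible.*

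*Proof.* The minimizer and maximizer of $\int q$ over $\mathcal K$ are its least and greatest elements. Let $\mathcal C$ be a maximal chain in $\mathcal K$, which exists by Zorn's lemma. It contains both of these elements. Since the order is closed, the closure of a chain is a chain, so $\mathcal C$ is compact.

The map $q\mapsto\int q$ is an isometry from $\mathcal C$ onto a compact subset of $\mathbb R$. If this subset were not an interval, $\mathcal C$ would contain two consecutive elements. Some third element of $\mathcal K$ lies between them and could be added to $\mathcal C$, contradicting maximality.

There is therefore a continuous path $c:[0,1]\to\mathcal K$ from the least element to the greatest. The map $(t,q)\mapsto q\vee c(t)$ contracts $\mathcal K$ to its greatest element. $\square$

## APPENDIX B: PROOFS OF THE THEOREMS AND OF PROPOSITIONS 1–4

**Preliminaries.** The first step is to write the price $T_U(z)$ as an integral over types.

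**Lemma B.1.** *For every contract $(U,q)$ and every $z\in X$,*

$$T_U(z)=w(\bar\theta,z)-U(\bar\theta)+\int_\Theta\big[g(\theta,q(\theta))-g(\theta,z)\big]^+d\theta.$$

*A type $t$ attains the maximum defining $T_U(z)$ if and only if $q\le z$ on $[\underline\theta,t)$ and $q\ge z$ on $(t,\bar\theta]$. In particular, $t$ attains it for $z=q(t)$.*

*Proof.* By (2.1),

$$w(t,z)-U(t)=w(\bar\theta,z)-U(\bar\theta)+\int_t^{\bar\theta}\big(g(\theta,q(\theta))-g(\theta,z)\big)\,d\theta.$$

The integrand has the sign of the non-decreasing function $q(\theta)-z$. The integral is therefore largest exactly when it includes all of the positive part and none of the negative part. $\square$

Theorems 1 and 2 are proved together. For measurable $y:\Theta\to X$, define an index set $I$ and functions $A$ and $b$ as follows.

| | $I$ | $A(y,i)$ | $b(i)$ |
|---|---|---|---|
| Theorem 1 | $X$ | $\int_\Theta[g(\theta,y(\theta))-g(\theta,i)]^+d\theta$ | $w(\bar\theta,i)-P(i)$ |
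| Theorem 2 | $\Theta$ | $\int_i^{\bar\theta}g(\theta,y(\theta))\,d\theta$ | $\hat U(i)$ |

In both cases $b$ is upper semi-continuous and finite somewhere, and every continuous $b$ arises from some outside option. By Lemma B.1 or by (2.1), a contract is admissible if and only if

$$U(\bar\theta)\ge A(q,i)+b(i)\quad\text{for all }i\in I. \tag{B1}$$

Complementary slackness means that (B1) holds with equality almost everywhere with respect to the multiplier.

Let $\mathcal M$ be the set of probability measures on $I$ with the weak topology. Identifying measures with their distribution functions makes $\mathcal M$ a compact convex subset of $L^1(I)$. Through the proof of Proposition 1, $\mu$ denotes an element of $\mathcal M$ and $L_\mu$ the corresponding virtual surplus, for either choice of $I$.

Put $W(y)=\int\big(s(\theta,y(\theta))+F(\theta)g(\theta,y(\theta))\big)\,d\theta$. Integration by parts and Fubini's theorem give

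$$J(U,q)=W(q)-U(\bar\theta),\qquad \Lambda(y,\mu)\equiv\int_\Theta L_\mu(\theta,y(\theta))\,d\theta=W(y)-\int_IA(y,i)\,\mu(di).$$

Every convergent sequence in $\mathcal Q$ has a subsequence converging almost everywhere. Hence $W$ is upper semi-continuous on $\mathcal Q$ by Fatou's lemma, and $A$ is continuous on $\mathcal Q\times I$ by bounded convergence. As $A$ is then uniformly continuous, $(q,\mu)\mapsto\int A(q,\cdot)\,d\mu$ is continuous. Finally, $\mu\mapsto\int b\,d\mu$ is upper semi-continuous.

**Existence and Sufficiency.** By (B1), the program amounts to maximizing

$$W(q)-\max_{i\in I}\big(A(q,i)+b(i)\big)$$

over $\mathcal Q$. The second term is finite and continuous in $q$. A solution therefore exists, and the value $V$ is finite.

Define $D(\mu)=\max_{\mathcal Q}\Lambda(\cdot,\mu)-\int b\,d\mu\in(-\infty,+\infty]$. Every admissible contract with finite payoff satisfies

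$$J(U,q)\le\Lambda(q,\mu)-\int b\,d\mu\le D(\mu). \tag{B2}$$

Thus $V\le D(\mu)$ for every $\mu$. Both inequalities in (B2) are equalities exactly when $\mu$ supports the contract.

A supported contract has finite payoff, since $\max_{\mathcal Q}\Lambda(\cdot,\mu)$ is finite. It is therefore a solution, and $D(\mu)=V$. Conversely, if $D(\mu)=V$, then $\mu$ supports every solution. If one member of $\mathcal Q(\mu)$ maximizes $L_\mu$ pointwise, all members do, because they have the same finite integral. This proves part (a).

**Necessity under (G).** For $q,q'\in\mathcal Q$,

$$\Lambda(q\vee q',\mu)+\Lambda(q\wedge q',\mu)=\Lambda(q,\mu)+\Lambda(q',\mu).$$

Hence the nonempty compact set $\mathcal Q(\mu)$ is closed under $\vee$ and $\wedge$. By (G) and Lemma A.1, it is contractible whenever $\mu$ has full support.

Let

$$\mathcal R(q)=\arg\max_{\mu\in\mathcal M}\int\big(A(q,\cdot)+b\big)\,d\mu.$$

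This is the convex set of measures concentrated on the maximizers of $A(q,\cdot)+b$. Both $\mathcal Q(\cdot)$ and $\mathcal R(\cdot)$ have closed graphs, by Appendix A.

Let $\mu_0$ be the uniform distribution on $I$. For $\varepsilon\in(0,1)$, the correspondence

$$(q,\mu)\longmapsto\mathcal Q\big((1-\varepsilon)\mu+\varepsilon\mu_0\big)\times\mathcal R(q)$$

on $\mathcal Q\times\mathcal M$ has a closed graph and nonempty contractible values. It therefore has a fixed point $(q_\varepsilon,\mu_\varepsilon)$. Along some sequence $\varepsilon\to0$, these points converge to a pair $(q^*,\mu^*)$. The closed graphs give $q^*\in\mathcal Q(\mu^*)$ and $\mu^*\in\mathcal R(q^*)$.

Set $U^*(\bar\theta)=\max_i\big(A(q^*,i)+b(i)\big)$. The contract $(U^*,q^*)$ is admissible and is supported by $\mu^*$. By part (a), $\mu^*$ supports every solution.

**Exactness of (G).** Suppose that solutions are supported for every outside option. Let $\mu$ have full support, and let $q_1\le q_2$ be distinct members of $\mathcal Q(\mu)$. Choose the outside option with

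$$b=-\tfrac12\big(A(q_1,\cdot)+A(q_2,\cdot)\big).$$

For every $\mu'\in\mathcal M$,

$$D(\mu')\ge\tfrac12\Lambda(q_1,\mu')+\tfrac12\Lambda(q_2,\mu')-\int b\,d\mu'=\tfrac12W(q_1)+\tfrac12W(q_2),$$

with equality at $\mu'=\mu$. So $\mu$ minimizes $D$. Because some measure supports a solution, the minimum is $V$. Hence $\mu$ itself supports a solution $(\bar U,\bar q)$, and in particular $\bar q\in\mathcal Q(\mu)$.

By continuity and full support, (B1) is an equality at every $i\in I$. At $i=\max I$ the function $A(\cdot,i)$ vanishes, so $\bar U(\bar\theta)=0$. Thus

$$A(\bar q,i)=\tfrac12A(q_1,i)+\tfrac12A(q_2,i)\quad\text{for all }i\in I. \tag{B3}$$

The function $A(\cdot,\min I)$ is strictly increasing on $\mathcal Q$, so $\bar q$ differs from both $q_1$ and $q_2$. It remains to show that $q_1\le\bar q\le q_2$.

If $I=\Theta$, differentiating (B3) gives $g(\theta,\bar q)=\frac12g(\theta,q_1)+\frac12g(\theta,q_2)$ almost everywhere, which suffices.

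If $I=X$, note that for $z<z'$,

$$A(q,z)-A(q,z')=\int_\Theta\Big(g\big(\theta,(q(\theta)\vee z)\wedge z'\big)-g(\theta,z)\Big)\,d\theta. \tag{B4}$$

Suppose that $\bar q>q_2$ on a set of positive measure. Choose an interior continuity point $\theta_0$ of both functions, and numbers with $q_2(\theta_0)<z<z'<\bar q(\theta_0)$. For some $\varepsilon>0$, the truncation of $\bar q$ to $[z,z']$ equals $z'$ on $[\theta_0-\varepsilon,\bar\theta]$, while those of $q_1$ and $q_2$ equal $z$ almost everywhere on $[\underline\theta,\theta_0+\varepsilon]$. So (B4) is strictly larger for $\bar q$ than for either $q_1$ or $q_2$, contradicting (B3). The symmetric argument gives $\bar q\ge q_1$.

Hence $\mathcal Q(\mu)$ has no gap. This proves part (b).

**Necessity under (M) and Exactness of (M).** Property (M) implies (G), by Proposition 1(i), whose proof below is independent of the theorems. Under (M), every member of $\mathcal Q(\mu)$ is also a pointwise maximizer. Part (b) then shows that every solution is supported pointwise.

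Conversely, suppose that solutions are supported pointwise for every outside option. Fix $\mu$, and let $y$ be a measurable pointwise maximizer of $L_\mu$. Then $W(y)$ is finite. Choose the outside option with $b=-A(y,\cdot)$, which is continuous, and let $\mu'$ support a solution $(\bar U,\bar q)$ pointwise. Then

$$D(\mu)\ge V=\Lambda(\bar q,\mu')-\int b\,d\mu'\ge\Lambda(y,\mu')-\int b\,d\mu'=W(y)=\Lambda(y,\mu)-\int b\,d\mu.$$

Hence $\max_{\mathcal Q}\Lambda(\cdot,\mu)\ge\Lambda(y,\mu)$. Every member of $\mathcal Q(\mu)$ must therefore maximize $L_\mu$ at almost every type, which is (M). This proves part (c). $\square$

**Proof of Proposition 1.** Let $q_1\le q_2$ be distinct members of $\mathcal Q(\mu)$. In each case I exhibit a continuous path in $\mathcal Q(\mu)$ that joins them and stays between them. Such a path contains a third element.

(i) Both $q_1$ and $q_2$ are pointwise maximizers. So is the non-decreasing function $q_1\mathbf 1_{\theta<t}+q_2\mathbf 1_{\theta\ge t}$, for each $t\in\Theta$.

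(ii) Use the convex combinations of $q_1$ and $q_2$. For the second claim, note that when $I=X$,

$$L_\mu(\theta,x)=\int_X\min\big\{(s+Fg)(\theta,x),\ (s+(F-1)g)(\theta,x)+g(\theta,z)\big\}\,\mu(dz).$$

When $I=\Theta$, the virtual surplus at each type is a convex combination of $s+Fg$ and $s+(F-1)g$.

(iii) Let $K(x,t)=\int_t^{\bar\theta}\ell(\theta,x)\,d\theta$ and $q^{-1}(x)=\inf\{\theta:q(\theta)\ge x\}$, with $\inf\emptyset=\bar\theta$. By Fubini's theorem,

$$\Lambda(q,\mu)=\int_\Theta\ell_0+\int_XK(x,q^{-1}(x))\,dx.$$

The function $t(\cdot)$ agrees almost everywhere with the inverse of some member of $\mathcal Q$. So $q\in\mathcal Q(\mu)$ if and only if $q^{-1}(x)$ maximizes $K(x,\cdot)$ for almost every $x$. For $z\in X$, the inverse of $q_1\vee(q_2\wedge z)$ equals $q_2^{-1}$ up to $z$ and $q_1^{-1}$ above $z$. These functions form the required path. $\square$

**Proof of Proposition 2.** Considering $x\le z$ and $x>z$ separately shows that $L_\mu/f=G_\mu-C$, where

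$$G_\mu(\theta,x)=\int_X\big(\sigma_0(\theta,x\wedge z)+\sigma_1(\theta,x\vee z)-\sigma_1(\theta,z)\big)\,\mu(dz).$$

Under (i), $G_\mu$ has increasing differences. The largest maximizer of $G_\mu(\theta,\cdot)-C$ is then non-decreasing in $\theta$, because an allocation weakly preferred to a smaller one at some type remains so at all higher types (Topkis, 1978). Thus (M) holds, and Theorem 1(c) gives (ii). Clearly (ii) implies (iii).

Suppose that (i) fails for some $\sigma_j$ and some pair $x<x'$. If $\mu$ is a unit mass at $\bar x$, then $G_\mu=\sigma_0$. If it is a unit mass at $\underline x$, then $G_\mu-\sigma_1$ does not depend on the allocation. Mixing the relevant unit mass with a little of the uniform distribution gives a measure $\mu$ with full support for which the continuous function

$$d(\theta)=G_\mu(\theta,x')-G_\mu(\theta,x)$$

is not non-decreasing.

The function $H(p)=\int_{F^{-1}(p)}^{\bar\theta}d(\theta)f(\theta)\,d\theta$ has derivative $-d(F^{-1}(p))$, so it is not concave on $[0,1]$. Let $(p_1,p_2)$ be a maximal interval on which $H$ lies strictly below its concave envelope. The envelope is affine there, with slope $-c$, say. Then $H(p)+cp$ is maximized at $p_1$ and at $p_2$, and at no point between them.

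Take $C(x)=0$, $C(x')=c$ and $C=+\infty$ elsewhere. The allocations with finite value are the threshold rules switching from $x$ to $x'$. The rule with threshold $F^{-1}(p)$ has $\Lambda=H(p)+cp$ plus a constant. So $\mathcal Q(\mu)$ has a gap, and (iii) fails by Theorem 1(a) and (b). $\square$

**Proof of Proposition 3.** Let $\nu$ support $(\bar U,\bar q)$. Let $z(t)$ be the largest maximizer in (2.3) for type $t$. It is non-decreasing, since $w$ has increasing differences. Let $\mu$ be the image of $\nu$ under $z(\cdot)$.

For $\nu$-almost every $t$ we have $\bar U(t)=\hat U(t)$, so

$$P(z(t))\ge T_{\bar U}(z(t))\ge w(t,z(t))-\bar U(t)=P(z(t)).$$

This proves (2.5). It also shows that $t$ attains $T_{\bar U}(z(t))$. By Lemma B.1, $\bar q(\theta)\le z(t)$ for $\theta<t$ and $\bar q(\theta)\ge z(t)$ for $\theta>t$.

Now write

$$L_\mu(\theta,x)-L_\nu^\Theta(\theta,x)=\int_\Theta\Big(\mathbf 1_{t<\theta}\,g(\theta,x)-\big[g(\theta,x)-g(\theta,z(t))\big]^+\Big)\nu(dt).$$

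For $t<\theta$, the integrand is $\min\{g(\theta,x),g(\theta,z(t))\}$, which is maximal at any $x\ge z(t)$. For $t>\theta$, it is maximal at any $x\le z(t)$. Hence $\bar q(\theta)$ maximizes $L_\mu-L_\nu^\Theta$ at every $\theta$ that is not an atom of $\nu$. Adding this difference to $L_\nu^\Theta$ preserves both forms of optimality of $\bar q$. $\square$

**Proof of Proposition 4.** Let $e(z)$ be the minimum of $\bar U-\hat U$ over the types that attain $T_{\bar U}(z)$. This set of types is nonempty and compact, and it has a closed graph in $z$. Since $\bar U-\hat U$ is lower semi-continuous and non-negative, so is $e$. The zero set of $e$ is the set in the statement.

Consider the menu $P=T_{\bar U}+e$, for which $(\bar U,\bar q)$ is admissible. Let $(U,q)$ be any contract admissible for this menu. Taking $z=\bar q(\theta)$ and using Lemma B.1,

$$U(\theta)\ge w(\theta,z)-P(z)=\bar U(\theta)-e(z)\ge\hat U(\theta).$$

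So $(\bar U,\bar q)$ is optimal against $P$.

Next subtract from $s$ the term

$$\lambda f(\theta)\big(\bar U(\theta)+T_{\bar U}(x)-w(\theta,x)\big).$$

It is non-negative and vanishes at $x=\bar q(\theta)$, so $(\bar U,\bar q)$ remains optimal. The new surplus has the form (2.8), with benefit $S+\lambda(w-\bar U)$ and cost $C+\lambda T_{\bar U}$, where $T_{\bar U}$ is continuous. It satisfies Proposition 2(i). Proposition 2(ii) then supplies the required $\mu$, concentrated on $\{e=0\}$. $\square$

## APPENDIX C: PROOFS FOR APPLICATIONS

Let $\gamma$ be the distribution function of $\mu$, and put $\kappa=\gamma+\underline\theta-\Delta$. Choosing $\mu$ amounts to choosing a right-continuous, non-decreasing function $\kappa$ that rises from $\underline\theta-\Delta$ to $\theta^*$. Formula (2.4) becomes

$$L_\mu(\theta,x)=L^0(\theta,x)-C(x),\qquad L^0(\theta,x)=\int_0^x\big(2\theta-y-\kappa(y)\big)\,dy. \tag{C1}$$

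Write $u=\bar U-\hat U$, so that $\dot u=\bar q-\theta$. If $u(z)=0$ for some $z\in\Theta$, then $T_{\bar U}(z)\ge z^2-\bar U(z)=P(z)$. Admissibility and (2.5) therefore follow once $u\ge0$ everywhere and $u=0$ on the support of $\mu$.

**Proof of Proposition 5.** Under (3.1), $u$ vanishes on $[\underline\theta,a]$. It rises on $(a,1)$ to $(1-a)^2/4=h^2/2$, and it falls by $h^2/2$ on $(1,1+h)$. It vanishes on $[1+h,\theta^*]$ and rises thereafter. Take

$$\kappa(y)=\begin{cases}\underline\theta-\Delta&\text{if }y<\underline\theta,\\ y&\text{if }y\in[\underline\theta,a]\cup[1+h,\theta^*],\\ a&\text{if }y\in(a,1+h),\\ \theta^*&\text{if }y>\theta^*.\end{cases}$$

The support of $\mu$ is $[\underline\theta,a]\cup[1+h,\theta^*]$, so admissibility and (2.5) hold.

The function $L^0(\theta,\cdot)$ is strictly concave. Its maximizer $x^0(\theta)$ solves $2\theta-x\in[\kappa(x^-),\kappa(x)]$. Thus $x^0(\theta)=\min\{2\theta-a,1+h\}$ on $(a,1+h]$, and $x^0=\bar q$ elsewhere.

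If $x^0(\theta)\le1$, it is also the unique maximizer of $L_\mu$. Otherwise the only candidates are $1$ and $x^0(\theta)$, and the choice depends on whether

$$B(\theta)=L^0(\theta,x^0(\theta))-L^0(\theta,1)$$

exceeds $k$. On this range $B$ is strictly increasing, because $L^0(\theta,x)-L^0(\theta,1)$ has slope $2(x-1)$ in $\theta$. Moreover,

$$B(1+h)=\int_1^{1+h}(2+2h-y-a)\,dy=\Big(\tfrac32+\sqrt2\Big)h^2=k.$$

So $\bar q(\theta)$ is the unique maximizer of $L_\mu(\theta,\cdot)$ for every $\theta\ne1+h$. Theorem 1(a) gives optimality and uniqueness.

Now suppose that a measure $\nu$ on types supported this contract. Let $\varphi$ be smooth with compact support in $(1+h,\theta^*)$. Then $\bar q+\varepsilon\varphi\in\mathcal Q$ for small $|\varepsilon|$. The first-order condition in $\varepsilon$ gives $F(\theta)-\nu([\underline\theta,\theta))=-\Delta$ almost everywhere on that interval, where consequently

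$$L_\nu^\Theta(\theta,x)=\theta x-\frac{x^2}{2}-k\mathbf 1_{x>1}.$$

Assigning $x=1$ to the types in $(1+h,1+h+\varepsilon)$ preserves monotonicity and changes their virtual surplus by $k-(\theta-1)^2/2$. This is positive for small $\varepsilon$, since $h^2<2k$. That contradicts (2.6). $\square$

**The Profit Comparison in Section 3.1.** In terms of $u$, profit is

$$J=\int_\Theta\Big(\Delta\theta+\Delta\dot u-\tfrac12\dot u^2-u-k\mathbf 1_{q>1}\Big)\,d\theta.$$

Replace $h$ by $\eta\in[0,h]$ in (3.1) and in the definition of $a$. The contract remains admissible. Over $[1-\sqrt2\eta,\,1+\eta]$,

$$\int\dot u=0,\qquad\int\tfrac12\dot u^2=\Big(\frac16+\frac1{6\sqrt2}\Big)\eta^3,\qquad\int u=\Big(\frac13+\frac1{2\sqrt2}\Big)\eta^3.$$

The gain over $\eta=0$ is therefore

$$k\eta-\Big(\frac12+\frac{\sqrt2}{3}\Big)\eta^3=k\eta\Big(1-\frac{\eta^2}{3h^2}\Big).$$

Evaluating at $\eta=h$ and $\eta=h/\sqrt2$ gives the two figures in the text.

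**Proof of Proposition 6.** We have $\dot u\ge[\theta]-\theta$, with equality for $\theta\le\theta^*$. The integral of $[\theta]-\theta$ starting from $m_j$ is non-negative and vanishes at each midpoint. Hence $u\ge0$, and $u(m_n)=0$ for $j\le n<N$.

Take $\kappa(y)=\underline\theta-\Delta$ for $y<\underline\theta$, and $\kappa(y)=\min\{[y],\theta^*\}$ otherwise. The associated measure is concentrated on $\{m_j,\dots,m_{N-1}\}$, so (2.5) holds.

Let $\kappa_n$ be the average of $\kappa$ over $[n\rho,(n+1)\rho]$. By (C1),

$$L_\mu(\theta,(n+1)\rho)-L_\mu(\theta,n\rho)=\rho\,(2\theta-m_n-\kappa_n).$$

For $n\le j$, we have $\kappa_n\le\underline\theta$, because $\Delta\ge\rho/2$. For $j<n<N$, we have $\kappa_n=m_n$. For $n\ge N$, we have $\kappa_n=\theta^*$.

In each case, for $\theta>\underline\theta$, the increment has the sign of $\max\{\theta,2\theta-\theta^*\}-m_n$. So $\bar q(\theta)$ is the unique maximizer of $L_\mu(\theta,\cdot)$ for all but finitely many types. Theorem 1(a) completes the proof. $\square$
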